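\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{frontmatter}

\title{Standard NDCG and $k$-wise Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The DCG error of linear NDCG is known to equal a pair-wise loss. We determine how closely the error under other discounts can be matched by a loss that compares $k$ of the $n$ instances at a time. For standard NDCG the best possible factor is $\Theta(1+n/k^2)$, and it is $\Theta(n/k)$ if the terms of the loss must be non-negative. We also find the leading constant for $3\le k=o(\sqrt n)$ and the exact exponential rate at which the factor tends to one for $k\gg\sqrt n$.
\end{abstract}

\end{frontmatter}

\section{Standard NDCG}

Consider a query with instances $[n]=\{1,\dots,n\}$ and gains $g_1,\dots,g_n\ge0$, and put $N=n-1$. A ranking $\sigma$ places the instance $x$ at position $\sigma(x)$. For a discount $d_1\ge d_2\ge\dots\ge0$,
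\[
DCG(\sigma,g)=\sum_{x=1}^n g_xd_{\sigma(x)},\qquad NDCG(\sigma,g)=\frac{DCG(\sigma,g)}{DCG(\pi,g)},
\]
where the ideal ranking $\pi$ sorts the gains in decreasing order. Standard NDCG has $d_t=1/\log_2(t+1)$ and linear NDCG has $d_t=n-t$. Let $\delta_t=d_t-d_{t+1}$ be the gaps of the discount. Summation by parts writes the DCG error as
\begin{equation}\label{eq:error}
E_\delta(\sigma,g)=DCG(\pi,g)-DCG(\sigma,g)=\sum_{t=1}^N\delta_tD_t(\sigma,g),
\end{equation}
where $D_t\ge0$ is the sum of the $t$ largest gains minus the sum of the gains at the first $t$ positions. The last expression defines $E_q$ for any real sequence $q$.

Jin and Geng \cite{JG} proved that the error of linear NDCG is a pair-wise loss:
\begin{equation}\label{eq:JG}
E_{(1,\dots,1)}(\sigma,g)=\sum_{\sigma(x)<\sigma(y)}\max(g_y-g_x,0).
\end{equation}
We look for the best statement of this kind for other discounts. For $2\le k\le n$, a \emph{$k$-wise loss} is a function
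\[
R(\sigma,g)=\sum_{A\subseteq[n],\ |A|=k}R_A(\sigma|_A,g),
\]
where $\sigma|_A$ is the relative order of the instances in $A$ and the real functions $R_A$ are arbitrary. A term on a smaller set can be assigned to any $k$-set containing it. The loss is \emph{non-negative} if every $R_A\ge0$, and \emph{local} if $R_A$ depends on $g$ only through $g|_A$. The terms never see predicted positions, so a pair weight that uses them, as in LambdaRank, is not $2$-wise. The \emph{distortion} of $R$ is the least $\kappa\ge1$ such that
\begin{equation}\label{eq:dist}
E_\delta(\sigma,g)\le R(\sigma,g)\le\kappa E_\delta(\sigma,g)\qquad\text{for all }\sigma,g.
\end{equation}
Write $\kappa_k$ for the infimum of the distortion over all $k$-wise losses, and $\lambda_k$ for the infimum over local ones. Write $\kappa_k(m)$ in place of $\kappa_k$ when \eqref{eq:dist} is required only for the bipartite problem with $m$ gains equal to $1$ and the others equal to $0$. A superscript $+$ restricts the infimum to non-negative losses. Since $R_A$ may be divided by $DCG(\pi,g)$, the number $\kappa_k$ is also the optimal distortion for $1-NDCG$.

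In this notation, \eqref{eq:JG} gives $\lambda_2^+=1$ for the linear discount. For standard NDCG, Chen et al.\ \cite{Chen} bound $1-NDCG$ from above by pair-wise losses. Pu, Lian and Chen \cite[Theorem 4.6]{Pu} compare it with the AUC regret in both directions, with constants whose product is $\delta_1/\delta_N=\Theta(n\ln^2n)$. Rendle \cite{Rendle} shows that NDCG computed on sampled sublists can disagree with NDCG on the whole list. The closest results for general $k$ come from voting theory. Bentert and Skowron \cite{BS} compute and approximate positional scoring rules from rankings of random $k$-sets, and Halpern, Hossain and Tucker-Foltz \cite{HHT} characterize the rules that such rankings determine exactly. These results essentially settle when $E_\delta$ \emph{equals} a $k$-wise loss. Our subject is the optimal distortion when it does not.

Throughout, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ may depend on the discount, but never on $n$, $k$ or $m$.

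\section{NDCG and $k$-wise Loss}

For standard NDCG, this section establishes
\begin{gather}
\kappa_k\asymp1+\frac n{k^2},\qquad \kappa_k^+\asymp\frac nk\qquad(2\le k\le n),\label{eq:main1}\\
\kappa_k=(1-\log_32+o(1))\frac n{(k-1)^2}\qquad(3\le k=o(\sqrt n)),\label{eq:main2}\\
\ln(\kappa_k-1)=-\frac12\sum_{i=1}^k\ln\frac{n+i}{n-i}+O\Big(\ln\frac{2k^2}n\Big)\qquad(\sqrt n\le k<n).\label{eq:main3}
\end{gather}
On the way we find $\lambda_k$ exactly for every discount (Theorem \ref{thm:local}). For a class that includes the logarithmic and power discounts, we find $\kappa_k(m)$ up to a constant factor for every $m$ and $k$ (Theorem \ref{thm:bip}). All lower bounds use only binary gains.

We begin with a decomposition into sublists. On $[M]$ let
\[
\phi_{ij}(t)=\binom{t-1}{i}\binom{M-t}{j}.
\]
The $\phi_{ij}$ with $i+j\le r$ span the space $\cP_r(M)$ of polynomials of degree at most $r$, viewed as functions on $[M]$. Let $\cP_r^+(M)$ be the cone of their non-negative combinations. The count behind the next theorem is that of \cite{BS}; see also \cite[Lemma 4]{HHT}.

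\begin{theorem}\label{thm:sub}
For real numbers $e=(e_1,\dots,e_{k-1})$,
\[
\sum_{|A|=k}E_e(\sigma|_A,g|_A)=E_q(\sigma,g),\qquad q(t)=\sum_{j=1}^{k-1}e_j\binom{t-1}{j-1}\binom{N-t}{k-1-j}.
\]
Hence $E_q$ is a local $k$-wise loss for every $q\in\cP_{k-2}(N)$, and a non-negative one for every $q\in\cP^+_{k-2}(N)$.
\end{theorem}

\begin{proof}
Let $p_j(t)$ count the $k$-subsets of $[n]$ that have $t$ among their $j$ smallest elements. Since $\pi|_A$ is ideal for every $A$,
\[
\sum_AD_j(\sigma|_A,g|_A)=\sum_xg_x\big(p_j(\pi(x))-p_j(\sigma(x))\big).
\]
This is the DCG error of the discount $p_j$. In $p_j(t)-p_j(t+1)$, the sets containing exactly one of $t,t+1$ cancel. A set containing both contributes precisely when $t$ is its $j$-th element. So the gap is $\binom{t-1}{j-1}\binom{N-t}{k-1-j}$, which proves the identity. For the last claim, use
\[
(N-1-i-j)\phi_{ij}=(i+1)\phi_{i+1,j}+(j+1)\phi_{i,j+1}
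\]
to write each $\phi_{ij}$ with $i+j<k-2$ as a non-negative combination of those with $i+j=k-2$. \qed
\end{proof}

The case $k=2$ is \eqref{eq:JG}. For an example with $k=3$, take $d=(12,6,2,0)$ and the gains $(1,2,0,1)$ in ranked order. The DCG error is $32-24=8$. Under the discount $(4,1,0)$, the four triples have errors $3,3,1,1$.

Our lower bounds follow the polynomial method of Minsky and Papert \cite{MP} and Nisan and Szegedy \cite{NS}, whose first step is to symmetrize. For a word $w\in\{0,1\}^n$, let $\bar R(w)$ be the mean of $R(\sigma,g)$ over a uniform $\sigma$, with $g_x=w_{\sigma(x)}$. The error of such a pair $(\sigma,g)$ depends only on $w$, so $\bar R$ inherits \eqref{eq:dist}. Let $\binom wv$ count the occurrences of $v$ as a subsequence of $w$.

\begin{lemma}\label{lem:sym}
If $R$ is $k$-wise, there are numbers $c_m(v)$ such that
\[
\bar R(w)=\sum_{v\in\{0,1\}^k}c_m(v)\binom wv
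\]
for all $w$ with $m$ ones. They are non-negative if $R$ is non-negative, and independent of $m$ if $R$ is local.
\end{lemma}

\begin{proof}
Fix a set $I$ of $k$ positions, and put $A=\sigma^{-1}(I)$ and $v=w|_I$. The triple $(A,\sigma|_A,g)$ is uniform among those in which $g$ has $m$ ones and the gains of $A$, read in order, spell $v$. Thus the mean of $R_A$ depends only on $m$ and $v$. The law of $(A,\sigma|_A,g|_A)$ depends only on $v$. Now sum over $I$. \qed
\end{proof}

In particular, if $R$ has distortion $\kappa$, then $P(t)=\bar R(0^{t-1}10^{n-t})$ satisfies
\begin{equation}\label{eq:one}
P\in\cP_{k-1}(n),\qquad d_1-d_t\le P(t)\le\kappa(d_1-d_t)\quad(t\in[n]).
\end{equation}
Together with Theorem \ref{thm:sub}, this shows that $E_\delta$ is itself $k$-wise if and only if $d\in\cP_{k-1}(n)$, in agreement with \cite{HHT}. The next theorem shows that sums of sublist errors are optimal among all local losses, whatever the discount.

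\begin{theorem}\label{thm:local}
For every discount, $\lambda_k$ is the infimum of the $\kappa\ge1$ for which some $q\in\cP_{k-2}(N)$ satisfies
\begin{equation}\label{eq:slab}
\delta_t\le q(t)\le\kappa\delta_t\qquad(t\in[N]).
\end{equation}
The same holds for $\lambda_k^+$ with $\cP^+_{k-2}(N)$. Moreover, for $k\le N$,
\[
\lambda_k=\max_{1\le t_1<\dots<t_k\le N}\max\Big(\frac{\omega_0}{\omega_1},\frac{\omega_1}{\omega_0}\Big),\qquad
\omega_b=\sum_{i\equiv b\ (\mathrm{mod}\ 2)}\frac{\delta_{t_i}}{\prod_{j\ne i}|t_i-t_j|},
\]
where $0/0=1$ and $x/0=\infty$ for $x>0$.
\end{theorem}

\begin{proof}
If \eqref{eq:slab} holds, then $E_\delta\le E_q\le\kappa E_\delta$ by \eqref{eq:error}, and Theorem \ref{thm:sub} applies. Conversely, let $R$ be local with distortion $\kappa$, and set
\[
q(t)=\bar R(1^{t-1}010^{N-t})-\bar R(1^t0^{n-t}).
\]
The two words have errors $\delta_t$ and $0$, so \eqref{eq:slab} holds. In Lemma \ref{lem:sym}, the subsequences that do not use both of the positions $t,t+1$ cancel. Hence $q$ has the form in Theorem \ref{thm:sub}, with
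\[
e_j=c(1^{j-1}010^{k-1-j})-c(1^j0^{k-j}).
\]
If $R$ is non-negative, then $\bar R(1^j0^{n-j})=0$ forces $c(1^j0^{k-j})=0$, so $e_j\ge0$.

The formula follows by a classical argument of discrete approximation. The conditions \eqref{eq:slab} define $N$ convex sets in a space of dimension $k-1$. By Helly's theorem, they have a common point if and only if every $k$ of them do. The values of $q$ at $t_1<\dots<t_k$ are constrained only by $\sum_i(-1)^iq(t_i)/\prod_{j\ne i}|t_i-t_j|=0$. This is compatible with \eqref{eq:slab} at these points exactly when $[\omega_0,\kappa\omega_0]$ meets $[\omega_1,\kappa\omega_1]$. \qed
\end{proof}

For standard NDCG with $n=4$, we get $\lambda_2=\delta_1/\delta_3\approx5.32$ and $\lambda_3=(\delta_1+\delta_3)/(2\delta_2)\approx1.67$. For random gains and $q\ge0$, the excess of $\mathbb E\,E_q(\sigma,g)$ over its minimum in $\sigma$ is $E_q(\sigma,\mathbb Eg)$. So the losses of Theorem \ref{thm:local} satisfy \eqref{eq:dist} for excess risks as well.

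A loss that may use the whole gain vector can do better than a local one. Call a positive non-increasing sequence $f$ \emph{$B$-regular} if $f(s)\le Bf(t)$ whenever $t\le2s$. We treat two cases together, up to and including Theorem \ref{thm:multi}. In the case $\nu=2$, losses have arbitrary sign. In the case $\nu=1$, they are non-negative, and $\cP,\kappa_k,\lambda_k$ stand for $\cP^+,\kappa_k^+,\lambda_k^+$. Put
\[
\tau(M)=\Big\lceil\frac M{4k^\nu}\Big\rceil .
\]

We need three standard facts. The first is Markov's inequality: a polynomial of degree at most $r$ that is bounded in absolute value by $H$ on an interval of length $l$ has derivative bounded by $2r^2H/l$ there. The second concerns the probability that a random $j$-subset of $M-1$ points avoids $t-1$ given ones:
\begin{equation}\label{eq:avoid}
1-\frac{j(t-1)}{M-1}\le\binom{M-t}j\Big/\binom{M-1}j\le\exp\Big(-\frac{j(t-1)}{M-1}\Big).
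\end{equation}
The third concerns the Fej\'er kernel $F_j(\sin^2\theta)=(\sin j\theta/(j\sin\theta))^2$. It is a polynomial of degree $j-1$ with $F_j(0)=1$ and all roots in $(0,1]$. On $[0,1]$,
\begin{equation}\label{eq:fejer}
0\le F_j(x)\le\min\Big(1,\frac1{j^2x}\Big),\qquad F_j(x)\ge\frac4{\pi^2}\ \text{ if }j^2x\le1,
\end{equation}
and $F_j(x)\to1$ uniformly as $j^2x\to0$.

\begin{lemma}\label{lem:markov}
Every $P\in\cP_k(M)$ satisfies
\[
\max_{t\in[M]}|P(t)|\le2\max_{t\in[M],\ t\ge\tau(M)}|P(t)|.
\]
\end{lemma}

\begin{proof}
Let $T=\tau(M)$, so that $T-1\le(M-1)/(4k^\nu)$. We may assume $T\ge2$. For $\nu=2$, let $H$ be the maximum of $|P|$ on the real interval $[1,M]$. Every point of this interval is within $T-1$ of an integer in $[T,M]$. By Markov's inequality, $P$ changes by at most $H/2$ over that distance, and the claim follows. For $\nu=1$, \eqref{eq:avoid} gives $\binom{M-1}j\le2\binom{M-T}j$ for $j\le k$. Hence $\phi_{ij}(t)\le2\phi_{ij}(T)$ for $t\le T$. \qed
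\end{proof}

\begin{lemma}\label{lem:fit}
Let $f$ be $B$-regular on $[M]$, and put $T=\tau(M)$ and $r=\lfloor k/2\rfloor-1$. There is $P\in\cP_r(M)$ with
\[
f(\max(t,T))\le P(t)\le Cf(\max(t,T))\qquad(t\in[M]),
\]
where $C$ depends only on $B$.
\end{lemma}

\begin{proof}
We may assume $M\ge2$. Let $h=1+\lceil\log_2B\rceil$, so that $f(s)\le B(t/s)^{h-1}f(t)$ for $s\le t$. For each integer $y\in[T,M]$ we construct $K_y\in\cP_r(M)$ such that
\begin{equation}\label{eq:bump}
K_y(t)\ge c\ \ (t\le y),\qquad 0\le K_y(t)\le C\min(1,y/t)^h\ \ (t\in[M]).
\end{equation}
Note that $M/y\le4k^\nu$ and $r+1\ge k/3$. For $\nu=2$, take $K_y(t)=F_j(t/M)^h$ with $j=\min(1+\lfloor r/h\rfloor,\lfloor\sqrt{M/y}\rfloor)$. Then $\sqrt{M/y}/(6h)\le j\le\sqrt{M/y}$, and \eqref{eq:fejer} gives \eqref{eq:bump}. For $\nu=1$, take $K_y(t)=\binom{M-t}j/\binom{M-1}j$ with $j=\min(r,\lfloor M/(2y)\rfloor)$. Then $j+1\ge M/(12y)$. By \eqref{eq:avoid}, $K_y(t)\ge1/2$ for $t\le y$, and $K_y(t)\le\exp(1-(t-1)/(12y))$ for all $t$. This again gives \eqref{eq:bump}.

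Let $y_i=\min(2^iT,M)$ for $0\le i\le I$, where $I$ is the first index with $y_I=M$. With $f(y_{I+1})$ read as $0$, set
\[
P=\sum_{i=0}^I\big(f(y_i)-f(y_{i+1})\big)K_{y_i}.
\]
Given $t$, let $y$ be the first $y_i\ge t$. It lies between $\max(t,T)$ and $2\max(t,T)$. The terms with $y_i\ge t$ therefore sum to a quantity $\asymp f(y)\asymp f(\max(t,T))$. Terms with $y_i<t$ occur only if $t>T$, and they sum to at most $Cf(t)\sum_{y_i<t}y_i/t\le2Cf(t)$. Rescaling $P$ finishes the proof. \qed
\end{proof}

We can now solve the bipartite problem.

\begin{theorem}\label{thm:bip}
Let $\delta$ be $B$-regular and $1\le m\le N$. Put $S=\tau(m)$, $T=\tau(n-m)$, $a_i=(d_i-d_{i+T})/T$ for $i\in[m]$, and
\[
\Psi(m)=\max_{1\le s\le m}\frac{d_s-d_{m+1}}{\sum_{i=s}^ma_{\max(i,S)}}.
\]
Then $\Psi(m)/4\le\kappa_k(m)\le C\Psi(m)$, where $C$ depends only on $B$.
\end{theorem}

\begin{proof}
Let $m'=n-m$, and let $u_i$ be the number of negative instances ranked above the $i$-th positive one, so that $u_1\le\dots\le u_m$. The set $Y=\{(i,b):1\le b\le u_i\}$ lists the inverted pairs, and
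\begin{equation}\label{eq:cells}
E_\delta=\sum_{i=1}^m(d_i-d_{i+u_i})=\sum_{(i,b)\in Y}\delta_{i+b-1}.
\end{equation}

\emph{Lower bound.} Let $R$ have distortion $\kappa$ on this problem. For $1\le s\le m+1$ and $0\le b\le m'$, put
\[
\Lambda(s,b)=\bar R(1^{s-1}0^b1^{m+1-s}0^{m'-b}).
\]
This word has error $\sum_{i=s}^m(d_i-d_{i+b})$. By Lemma \ref{lem:sym}, $\Lambda$ is a combination of the products
\[
\binom{s-1}{i}\binom bj\binom{m+1-s}{i'}\binom{m'-b}{j'},\qquad i+j+i'+j'=k,
\]
with non-negative coefficients if $\nu=1$. Thus $s\mapsto\Lambda(s,1)$ lies in $\cP_k(m+1)$. Since $\Lambda(s,0)=0$, the function $b\mapsto\Lambda(s,b)/b$ lies in $\cP_k(m')$ for each $s$. For $\nu=1$ this holds because the terms with $j=0$ must vanish, and $\binom bj/b=\binom{b-1}{j-1}/j$ for $j\ge1$.

The quotient $(d_i-d_{i+b})/b$ is non-increasing in $b$. Lemma \ref{lem:markov} in the variable $b$ therefore gives
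\[
\Lambda(s,1)\le2\max_{b\ge T}\frac{\Lambda(s,b)}b\le2\kappa\sum_{i=s}^ma_i.
\]
Since $\tau(m+1)\ge S$, a second application, in the variable $s$, gives $\Lambda(s,1)\le4\kappa\sum_{i=S}^ma_i$ for all $s$. Combining the two bounds,
\[
d_s-d_{m+1}\le\Lambda(s,1)\le4\kappa\sum_{i=\max(s,S)}^ma_i\le4\kappa\sum_{i=s}^ma_{\max(i,S)}.
\]

\emph{Upper bound.} Let $U=\tau(N)$, so that $\max(S,T)\le U\le2\max(S,T)$. The sequence $a_i=\frac1T\sum_{x=0}^{T-1}\delta_{i+x}$ is $B$-regular, and $T^2/b^2$ is $4$-regular. With $r=\lfloor k/2\rfloor-1$, Lemma \ref{lem:fit} gives $q\in\cP_r(N)$, $\alpha\in\cP_r(m)$ and $K\in\cP_r(m')$ for which the three ratios
\[
\frac{q(t)}{\delta_{\max(t,U)}},\qquad\frac{\alpha(i)}{a_{\max(i,S)}},\qquad\frac{K(b)}{\min(1,T^2/b^2)}
\]
lie in $[1,C]$. Define
\begin{equation}\label{eq:R0}
R_0=\sum_{(i,b)\in Y}W(i,b),\qquad W(i,b)=q(i+b-1)+\alpha(i)K(b).
\end{equation}
The first part of $R_0$ is $E_q$, to which Theorem \ref{thm:sub} applies. The second is a combination of sums
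\[
\sum_{(i,b)\in Y}\binom{i-1}x\binom{m-i}y\binom{b-1}{x'}\binom{m'-b}{y'},\qquad x+y\le r,\quad x'+y'\le r.
\]
Such a sum counts the ways to choose an inverted pair, $x$ positives above and $y$ positives below its positive member, and $x'$ negatives above and $y'$ negatives below its negative member. Each choice is recognized from the relative order and gains of at most $2r+2\le k$ instances. Hence $R_0$ is $k$-wise, and it is non-negative if $\nu=1$.

To bound $R_0$ from above, fix $i$. We have $q(t)\le C\delta_t$, and
\[
\alpha(i)\sum_{b\le u_i}K(b)\le Ca_i\min(u_i,T)\le C(d_i-d_{i+u_i}).
\]
By \eqref{eq:cells}, $R_0\le CE_\delta$.

To bound $R_0$ from below, fix $b$. If the column $\{i:(i,b)\in Y\}$ is not empty, it is an interval $\{s,\dots,m\}$. There are three cases.
\begin{itemize}
\item If $b>\max(S,T)$, then $i+b-1\ge U/2$, so $\delta_{i+b-1}\le BW(i,b)$.
\item If $b\le T$, then $W(i,b)\ge a_{\max(i,S)}$.
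\item If $T<b\le S$, then $\max(i+b-1,U)\le2\max(i,S)$, so $W(i,b)\ge\delta_{\max(i,S)}/B\ge a_{\max(i,S)}/B$.
\end{itemize}
In the last two cases,
\[
\sum_{i=s}^m\delta_{i+b-1}\le d_s-d_{m+1}\le B\Psi(m)\sum_{i=s}^mW(i,b).
\]
Also $\Psi(m)\ge1$, because $a_m\le\delta_m$. Summing over $b$ gives $E_\delta\le B\Psi(m)R_0$. So $B\Psi(m)R_0$ has distortion at most $C\Psi(m)$. \qed
\end{proof}

The passage to arbitrary gains uses the threshold decomposition of \cite{JG}.

\begin{theorem}\label{thm:multi}
For every discount, $\kappa_k=\max_{1\le m\le N}\kappa_k(m)$. If $\delta$ is $B$-regular and $U=\tau(N)\asymp1+n/k^\nu$, then
\[
\kappa_k\asymp\max_{1\le m\le N}\Psi(m),\qquad\lambda_k\asymp\delta_1/\delta_U.
\]
In particular,
\[
\begin{array}{lll}
\kappa_k\asymp U,&\lambda_k\asymp U\ln^2(U+1)&\text{for }d_t=1/\log_2(t+1),\\[2pt]
\kappa_k\asymp U^{\max(1,\beta)},&\lambda_k\asymp U^{1+\beta}&\text{for }d_t=t^{-\beta},\ \beta>0.
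\end{array}
\]
\end{theorem}

\begin{proof}
Write $g$ as a constant plus $\sum_l\gamma_lg^{(l)}$, where $\gamma_l>0$ and the $g^{(l)}$ are the indicators of the proper upper level sets of $g$. An ideal ranking for $g$ is ideal for each $g^{(l)}$, so $E_\delta(\sigma,g)=\sum_l\gamma_lE_\delta(\sigma,g^{(l)})$. Taking the same combination of bipartite losses shows $\kappa_k\le\max_m\kappa_k(m)$. The reverse inequality is immediate, and Theorem \ref{thm:bip} gives the formula for $\kappa_k$.

If $q$ satisfies \eqref{eq:slab}, Lemma \ref{lem:markov} gives $\delta_1\le q(1)\le2\kappa\delta_U$. Conversely, $\delta_1/\delta_U$ times the polynomial of Lemma \ref{lem:fit} for $f=\delta$ satisfies \eqref{eq:slab} with $\kappa=C\delta_1/\delta_U$. By Theorem \ref{thm:local}, $\lambda_k\asymp\delta_1/\delta_U$.

The two special discounts are convex, with $\delta_t\asymp1/(t\ln^2(t+1))$ and $\delta_t\asymp t^{-1-\beta}$ respectively. So their gaps are regular, and it remains to estimate $\Psi$. Keeping the first $\min(i,T)$ terms of the average $a_i$ gives $\delta_i\le B(1+T/i)a_i$. It follows that, for every integer $y\in[S,m]$,
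\begin{equation}\label{eq:psi}
\Psi(m)\le B\Big(1+\frac Ty\Big)\frac{d_1-d_{y+1}}{y\delta_y}.
\end{equation}
Indeed, split both $d_s-d_{m+1}=\sum_{i=s}^m\delta_i$ and the denominator of $\Psi$ at $y$. For $i>y$, the ratio of corresponding terms is at most $B(1+T/y)$. For $s\le i\le y$, the $\delta_i$ have average at most $(d_1-d_{y+1})/y$, while $a_{\max(i,S)}\ge a_y\ge\delta_y/(B(1+T/y))$. The last fraction in \eqref{eq:psi} is at least $1$, so both parts obey the bound.

Take $y=S$. For the logarithmic discount we get $\Psi(m)\le C(1+T/S)\ln^2(S+1)\le CU$. For the power discount we get $\Psi(m)\le C(1+T/S)S^\beta\le CU^{\max(1,\beta)}$. In both cases $\Psi(1)=\delta_1U/(1-d_{U+1})\ge\delta_1U$. Finally, for $m=N$ we have $S=U$ and $T=1$. Thus $\Psi(N)\ge\delta_1/(U\delta_U+d_{U+1})$, which is at least $cU^\beta$ for the power discount. \qed
\end{proof}

This proves \eqref{eq:main1}. A bounded distortion for standard NDCG thus needs $k$ of order $\sqrt n$ with signed terms, and of order $n$ without them. From now on $\nu=2$. We sharpen the result on each side of $k=\sqrt n$.

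\begin{theorem}\label{thm:small}
For standard NDCG, \eqref{eq:main2} holds as $n\to\infty$.
\end{theorem}

\begin{proof}
Here $\delta_1=1-\log_32=0.369\ldots$. Put $X=n/(k-1)^2$, so that $X\to\infty$ and $U\asymp X$.

\emph{Lower bound.} Take $P$ from \eqref{eq:one}. Let $\rho=(k-1)^2/N$, and let $H$ be the maximum of $|P-\kappa/2|$ on the real interval $[1,n]$. At the integers $|P-\kappa/2|\le\kappa/2$, and Markov's inequality gives $|P'|\le2\rho H$. Hence $H\le\kappa/2+\rho H$, and
\[
\delta_1\le P(2)-P(1)\le\frac{\rho\kappa}{1-\rho}.
\]
Thus $\kappa\ge(1-o(1))\delta_1X$.

\emph{Upper bound.} For $m\ge m_0$, Theorem \ref{thm:bip} and \eqref{eq:psi} with $y=\max(S,m_0)$ give
\[
\kappa_k(m)\le C\ln^2(U+m_0)+CX\sup_{y\ge m_0}\frac{\ln^2(y+1)}y.
\]
For a suitable absolute constant $m_0$, this is below $\delta_1X$ for large $n$. By Theorem \ref{thm:multi}, it remains to treat each fixed $m<m_0$.

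Let $G_j(u)=j^2(u/n)F_j(u/n)$. It has degree $j$, and $0\le G_j(u)\le\min(1,j^2u/n)$ on $[0,n]$. Define
\[
R_1=\sum_{i=1}^m\psi_i(u_i),\qquad\psi_i=d_mG_{k-1}+(m-i)\gamma G_{k-2}.
\]
Here $\gamma=1/2$ if $(m,k)=(2,3)$, $\gamma=\delta_{m-1}$ in the other cases with $m\in\{2,3\}$, and $\gamma=0$ otherwise. The sum $\sum_i\binom{u_i}j$ counts choices of a positive instance and $j$ negatives above it. The extra factor $m-i$ chooses one further positive below it. So $R_1$ is $k$-wise.

We have $0\le\psi_i\le d_i$ on $[0,n]$. This follows from $d_m+(m-i)\gamma\le d_i$, except when $(m,k,i)=(2,3,1)$, where it follows from $4d_2x(1-x)+x/2<0.91$. For $u\ge\sqrt X$ we have $d_i-d_{i+u}=d_i-o(1)$. For $1\le u<\sqrt X$ we have $\psi_i(u)=o(1)$, while $d_i-d_{i+u}\ge\delta_i$. By \eqref{eq:cells}, $R_1\le(1+o(1))E_\delta$ uniformly over rankings.

Put $z_i=d_m+(m-i)\gamma(k-2)^2/(k-1)^2$. We claim that
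\begin{equation}\label{eq:slopes}
\frac{d_s-d_{m+1}}{\sum_{i=s}^mz_i}\le\delta_1\qquad(1\le s\le m).
\end{equation}
For $m=1$ this is an equality. For $m\in\{2,3\}$ and $s\ge2$, the ratio is at most $\delta_2/d_3<0.27$. For $s=1$ it is at most $0.5/(2d_2+1/8)<0.361$ if $m=2$, and at most $(1-d_4)/(3/2+3\delta_2/4)<0.357$ if $m=3$. For $m\ge4$ we have $d_{m+1}/d_m>0.89$, so the ratio is at most
\[
\frac{1-d_{m+1}}{md_m}\le\frac{\log_2(m+1)-0.89}m<0.36.
\]

Fix $\eta\in(0,1)$. Since $F_j(x)\to1$ as $j^2x\to0$, there is $\xi>0$ such that $\psi_i(u)\ge(1-\eta)z_iu/X$ for $0\le u\le\xi X$. If $u_m\le\xi X$, summing \eqref{eq:slopes} over the columns of $Y$ gives
\[
E_\delta\le\delta_1\sum_iz_iu_i\le\frac{\delta_1X}{1-\eta}R_1.
\]
If $u_m>\xi X$, the loss \eqref{eq:R0} satisfies $R_0\ge a_m\min(u_m,T)\ge\delta_m\min(\xi X/T,1)$, which is bounded away from zero. Since $E_\delta\le m$, we then have $E_\delta\le\delta_1X\eta R_0$ for large $n$. In both cases,
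\[
\frac{1-\eta}{\delta_1X}E_\delta\le R_1+\eta R_0\le(1+C\eta+o(1))E_\delta.
\]
Let $n\to\infty$ and then $\eta\to0$. \qed
\end{proof}

For large $k$ we consider discounts of the form
\begin{equation}\label{eq:stieltjes}
d_t=\int_{[0,\infty)}\frac{d\mu(s)}{t+s}
\end{equation}
with a non-zero positive measure $\mu$. They include $t^{-\beta}$ for $0<\beta\le1$, and the standard discount. Indeed, $t^\beta$ and $\ln(1+t)$ are complete Bernstein functions, and the reciprocal of such a function is an integral \eqref{eq:stieltjes} plus its limit at infinity \cite[Theorem 7.3]{SSV}.

\begin{theorem}\label{thm:large}
For a discount \eqref{eq:stieltjes} and $\sqrt n\le k<n$, both $\ln(\kappa_k-1)$ and $\ln(\lambda_k-1)$ equal
\[
-H+O(\ln2\ell),\qquad\text{where}\quad H=\frac12\sum_{i=1}^k\ln\frac{n+i}{n-i},\quad\ell=\frac{k^2}n.
\]
\end{theorem}

\begin{proof}
Since $\kappa_k\le\lambda_k$, it suffices to bound $\kappa_k$ from below and $\lambda_k$ from above. Let $j=\lceil n/(8k)\rceil$ and $K(t)=F_j(t/n)^2$. Its degree is $p=2(j-1)<n/(4k)\le k/4$, and
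\begin{equation}\label{eq:K}
0\le K(t)\le\min(1,64\ell/t)^2\ \ (t\in[n]),\qquad K(-s)\ge K(0)=1\ \ (s\ge0).
\end{equation}
Let $r$ be either $k+p$ or $k-1-p$. If $p>0$ then $k<n/8$. So in all cases $1\le r\le n-1$ and $r\asymp k$.

We use the discrete Chebyshev polynomial of degree $r$ \cite[\S2.8]{Sz}, given by the Rodrigues formula
\[
Q(t)=\sum_{i=0}^r(-1)^i\binom riw(t-i),\qquad w(t)=\binom{t+r-1}r\binom{n-t}r\Big/\binom{n-1}r,
\]
with the binomials read as polynomials in $t$. The polynomial $w$ vanishes at $1-r,\dots,0$ and at $n-r+1,\dots,n$. Hence, for any $f$,
\begin{equation}\label{eq:parts}
\sum_{t=1}^nQ(t)f(t)=\sum_{t=1}^{n-r}w(t)\sum_{i=0}^r(-1)^i\binom rif(t+i).
\end{equation}
So $Q$ is orthogonal on $[n]$ to all polynomials of lower degree, and its roots therefore lie in $(1,n)$. Also
\[
Q(0)=(-1)^rw(-r)=\prod_{i=1}^r\frac{n+i}{n-i},
\]
which gives
\begin{equation}\label{eq:Q0}
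\ln Q(0)=2H+O(\ln2\ell).
\end{equation}
Indeed, if $p>0$, then $\ln Q(0)$ and $2H$ differ by at most $p+1$ terms of size $O(k/n)$. If $p=0$, then $k\ge n/8$, and they differ by at most $\ln2n\le\ln128\ell$.

Next let $J(s)=\sum_{t=1}^nQ(t)/(t+s)$ for $s\ge0$. Let $Z$ be the least element of a uniform $(r+1)$-subset of $[n]$, so that $\Pr(Z=t)=\binom{n-t}r/\binom n{r+1}$. For $f(t)=1/(t+s)$, the inner sum in \eqref{eq:parts} is $r!/\prod_{i=0}^r(t+s+i)$. Thus
\[
J(s)=\frac n{r+1}\,\mathbb E\Big[\frac1{Z+r}\prod_{i=0}^r\frac{Z+i}{Z+s+i}\Big].
\]
So $J$ is positive and decreasing, and $J(0)\le n/(r+1)^2\le C$. Since $(Q(t)-Q(0))/t$ has degree below $r$,
\begin{equation}\label{eq:norm}
\sum_{t=1}^n\frac{Q(t)^2}t=Q(0)J(0)\le CQ(0).
\end{equation}
Fix an integer $s_0\ge0$ with $\mu([0,s_0])>0$. At $s=s_0$, the product in $J$ telescopes to $\prod_{i=0}^{s_0-1}(Z+i)/(Z+r+1+i)\ge(Z/(Z+r+1))^{s_0}$. We have $\Pr(Z=t)\le(r+1)/n$ and $\mathbb EZ=(n+1)/(r+2)$. So with probability at least $1/2$, $Z$ lies between $n/(4(r+1))$ and $4\mathbb EZ$. On that event $Z\asymp n/k$ and $Z+r\asymp k$. Therefore
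\begin{equation}\label{eq:J}
J(s_0)\ge c\,\ell^{-1-s_0}.
\end{equation}

\emph{Lower bound.} Take $r=k+p$ and $V=QK$. Then $V$ is orthogonal to $\cP_{k-1}(n)$. Since $(K(t)-K(-s))/(t+s)$ has degree below $r$ in $t$, \eqref{eq:K} and \eqref{eq:J} give
\[
\sum_{t=1}^nV(t)d_t=\int K(-s)J(s)\,d\mu(s)\ge c\,\ell^{-1-s_0}.
\]
If a loss has distortion $\kappa$, then by \eqref{eq:one} the polynomial $d_1-P$ is within $(\kappa-1)d_1$ of $d$ on $[n]$. So the left side is at most $(\kappa-1)d_1\sum_t|V(t)|$. By the Cauchy--Schwarz inequality, \eqref{eq:K} and \eqref{eq:norm},
\[
\sum_t|V(t)|\le\Big(\sum_t\frac{Q(t)^2}t\Big)^{1/2}\Big(\sum_ttK(t)^2\Big)^{1/2}\le C\ell\,Q(0)^{1/2}.
\]
Hence $\kappa_k-1\ge c\,\ell^{-2-s_0}Q(0)^{-1/2}$, and \eqref{eq:Q0} applies.

\emph{Upper bound.} Take $r=k-1-p$, so that $V=QK$ has degree $k-1$. Its roots are positive, so $v(s)=1/V(-s)$ is positive, decreasing and convex for $s\ge0$. Put
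\[
V_s(t)=V(t)\big[v(s)+(t+s)(v(s)-v(s+1))\big].
\]
This polynomial in $t$ has degree at most $k$, and it equals $1$ at $t=-s$ and at $t=-s-1$. Thus
\[
q_s(t)=\frac{1-V_s(t)}{(t+s)(t+s+1)}
\]
is a polynomial of degree at most $k-2$. By convexity, $s(v(s)-v(s+1))\le v(0)-v(s)$. So for $t\ge0$, the bracket in $V_s$ lies between $0$ and $(t+1)v(0)=(t+1)/Q(0)$. By \eqref{eq:norm}, $|Q(t)|\le C\sqrt{tQ(0)}$ on $[n]$. Together with \eqref{eq:K}, this gives
\[
|V_s(t)|\le\eta:=C\ell^{3/2}Q(0)^{-1/2}\qquad(t\in[N],\ s\ge0).
\]
Now $\delta_t=\int d\mu(s)/((t+s)(t+s+1))$. So $q(t)=\int q_s(t)\,d\mu(s)$ converges on $[N]$, lies in $\cP_{k-2}(N)$, and satisfies $|q(t)-\delta_t|\le\eta\delta_t$. If $\eta\le1/2$, Theorem \ref{thm:local} gives $\lambda_k\le(1+\eta)/(1-\eta)\le1+4\eta$. If $\eta>1/2$, note that $\delta$ is $4$-regular and $U=1$, so $\lambda_k\le C$ by Theorem \ref{thm:multi}. In both cases $\lambda_k-1\le C\eta$, and \eqref{eq:Q0} completes the proof. \qed
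\end{proof}

This proves \eqref{eq:main3}. For $\sqrt n\ll k\ll n$ we have $H=(1+o(1))k^2/(2n)$, and $\kappa_k$ and $\lambda_k$ are non-increasing in $k$. So if $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(n)$, the least $k$ for which a $k$-wise loss matches the error of standard NDCG within a factor $1+\varepsilon$ is
\[
(1+o(1))\sqrt{2n\ln(1/\varepsilon)},
\]
and a sum of sublist errors attains this asymptotic value. The order $\sqrt{n\ln(1/\varepsilon)}$ is the same as that of the $\varepsilon$-approximate degree of the OR function \cite{BCWZ}.

A last example shows that some condition on the gaps is needed for a finite distortion. Cut the standard discount off after position $t_0<n$, so that $d_t=0$ for $t>t_0$. The word $1^{t-1}01^{n-t}$ has error $d_t$, and by Lemma \ref{lem:sym} its symmetrized loss is a polynomial in $t$ of degree below $k$. If the distortion is finite, this polynomial vanishes at the $n-t_0$ positions after $t_0$ but not at $t=1$. Hence $\kappa_k=\infty$ for all $k\le n-t_0$.

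\end{document}
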